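\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{rmk}{Remark}[section]
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}

\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\Sw}{\operatorname{Sw}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}

\title{When Evidential Support Cycles Can Replace Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the fuzzy semantics of evidential-based higher-order set argumentation frameworks (EHSAFs), attacks lower the value of their target, supports raise it, and every consistent valuation of a support cycle is admitted. We ask whether such cycles make attacks redundant. We allow auxiliary arguments and use the standard negation. We first classify all continuous t-norms. The model set of every EHSAF, with the all-false and all-true assignments added, can be approximated in Hausdorff distance by attack-free frameworks if and only if the t-norm has no idempotent in $(0,\half]$ and shares no non-trivial automorphism with its dual t-conorm. In that case every compact set containing these two assignments can be approximated. Under the Product and {\L}ukasiewicz t-norms, attacks can be eliminated exactly and with linear overhead: the original models are recovered as those in which one guard argument is undecided. We then determine precisely which sets of assignments attack-free frameworks realise under the G{\"o}del, Product and {\L}ukasiewicz t-norms. Finally, deciding whether an argument of an attack-free framework can be undecided is in P for G{\"o}del, NP-complete for {\L}ukasiewicz, and $\exists\mathbb{R}$-complete for Product. It is also $\exists\mathbb{R}$-complete to decide whether an adjacent complete labelling of such a framework is the ternarisation of a Product model.
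\end{abstract}

\section{Introduction}

Abstract argumentation, as founded by Dung \cite{dung}, explains the coexistence of rival positions by one relation, that of attack. Evidential argumentation \cite{oren,cayrol} adds a support relation and accepts an argument only if its support can be traced to prima-facie evidence. In both settings a framework without attacks is trivial, since it has a single complete extension.

Tang \cite{tang} recently introduced the \emph{evidential-based higher-order set argumentation framework} (EHSAF) and proposed a more tolerant reading of support. Under the \emph{adjacent complete} semantics, two arguments that support each other without any evidence may be both true, both false or both undecided. These are called the optimistic, pessimistic and agnostic scenarios \cite[Example~1]{tang}. The same reading underlies the fuzzy semantics of \cite{tang}, in which a continuous t-norm $\otimes$ combines the members of a source and its dual $\oplus$ combines alternative supports.

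An attack-free framework now has many models, but they appear to be tame. All its equations are monotone, so the models form a lattice, whose least and greatest elements are two-valued and easy to compute. In the example just mentioned, the two arguments simply share a common value. By contrast, two arguments that attack each other take the values $(x,1-x)$, so that one gains exactly what the other loses. This suggests a question.
\begin{quote}
\emph{What can lie between the pessimistic and the optimistic scenario of an attack-free framework? In particular, can support cycles do the work of attacks?}
\end{quote}

In this paper, we show that they often can, and we determine when. Throughout, negation is the standard one and the simulating framework may use auxiliary arguments. We write $\zero$ and $\one$ for the all-false and all-true assignments. The contributions are as follows:
\begin{enumerate}
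\item We classify the continuous t-norms for which attack-free frameworks approximate the model set of every EHSAF, with $\zero$ and $\one$ added. There are exactly two obstructions: an idempotent in $(0,\half]$, and a non-trivial common automorphism of $\otimes$ and $\oplus$. When both are absent, every compact set containing $\zero$ and $\one$ can be approximated (Theorem~\ref{thm:class}, Section~\ref{sec:class}).
\item For the Product and {\L}ukasiewicz t-norms, we translate every EHSAF into an attack-free one of linear size. The original models are recovered exactly by requiring one argument to be undecided (Theorem~\ref{thm:elim}, Section~\ref{sec:elim}).
\item We characterise the sets containing $\zero$ and $\one$ that attack-free frameworks realise exactly; the general case reduces to this one. For G{\"o}del, they are the sets closed under non-decreasing changes of scale. For Product, they are the compact sets that are semialgebraic over $\mathbb{Q}$ and closed under rounding up and rounding down. For {\L}ukasiewicz, they are the rational polyhedra (Theorems~\ref{thm:G}--\ref{thm:L}, Section~\ref{sec:sig}).
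\item We show that deciding whether an argument of an attack-free framework can be undecided is in P, $\exists\mathbb{R}$-complete and NP-complete in these three logics, respectively. Deciding whether the agnostic scenario is the ternarisation of a Product model is $\exists\mathbb{R}$-complete too (Theorem~\ref{thm:cx}, Section~\ref{sec:cx}).
\end{enumerate}

Section~2 fixes notation and lists the known results that we use. Section~3 treats arbitrary continuous t-norms, and Section~4 the three principal ones. Related work is discussed in Section~5, and Section~6 concludes.

\section{Preliminaries}

\subsection{Continuous t-Norms}

Throughout, $\otimes$ is a continuous t-norm, $N(x)=1-x$, and $x\oplus y=N(N(x)\otimes N(y))$. We write $x^{\otimes k}$ and $x^{\oplus k}$ for $k$-fold iterates. The G{\"o}del, Product and {\L}ukasiewicz t-norms are $\min\{x,y\}$, $xy$ and $\max\{0,x+y-1\}$. Their duals are $\max\{x,y\}$, $x+(1-x)y$ and $\min\{1,x+y\}$.

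An element $e$ is \emph{idempotent} if $e\otimes e=e$. We use two standard facts \cite{kmp}.
\begin{itemize}
\item If $e$ is idempotent and $x\le e\le y$, then $x\otimes y=x$.
\item If $e>0$ is idempotent and $(0,e)$ contains no idempotent, then there is a continuous, strictly decreasing $\varphi:[0,e]\to[0,\infty]$ with $\varphi(e)=0$ and
\begin{equation}\label{eq:gen}
\varphi(x\otimes y)=\min\{\varphi(0),\,\varphi(x)+\varphi(y)\}\qquad(x,y\in[0,e]).
\end{equation}
\end{itemize}
The t-norm is \emph{strict} if the second fact applies with $e=1$ and $\varphi(0)=\infty$.

\begin{defn}[Symmetry and Rigidity]
A \emph{symmetry} is an increasing bijection $\alpha$ of $[0,1]$ with $\alpha(x\otimes y)=\alpha(x)\otimes\alpha(y)$ and $\alpha(x\oplus y)=\alpha(x)\oplus\alpha(y)$ for all $x,y$. The t-norm is \emph{rigid} if the identity is its only symmetry.
\end{defn}

Maps on $[0,1]$ act on vectors coordinatewise. Vectors are ordered coordinatewise, and distances are taken in the maximum norm. The values $0$ and $1$ are \emph{Boolean}, and all other values are \emph{undecided}.

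\subsection{Syntax and Fuzzy Semantics of EHSAFs}

\begin{defn}[EHSAF \cite{tang}]
An \emph{EHSAF} is a tuple $\mathcal{F}=(\mathbf{A},\mathbf{R}_a,\mathbf{R}_e,\mathbf{U},\mathbf{P})$. The finite set $\mathbf{U}$ consists of the arguments $\mathbf{A}$, the attacks $\mathbf{R}_a$ and the supports $\mathbf{R}_e$, and $\mathbf{P}\subseteq\mathbf{U}$ is the set of prima-facie elements. Each attack or support $(S,\beta)$ has a non-empty source $S\subseteq\mathbf{U}$ and a target $\beta\in\mathbf{U}$. The \emph{size} of $\mathcal{F}$ is $|\mathbf{U}|$ plus the total size of all sources.
\end{defn}

\begin{defn}[Fuzzy Models \cite{tang}]
An assignment $\|\cdot\|:\mathbf{U}\to[0,1]$ is a \emph{model} of $\mathcal{F}$ if every $\beta\in\mathbf{U}$ satisfies
\begin{equation}\label{eq:model}
\|\beta\|=B_\beta\otimes\bigotimes_{\mathbf{k}=(S,\beta)\in\mathbf{R}_a}N\Bigl(\|\mathbf{k}\|\otimes\bigotimes_{s\in S}\|s\|\Bigr),
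\end{equation}
where $B_\beta=1$ for $\beta\in\mathbf{P}$, and otherwise
\[
B_\beta=\bigoplus_{\mathbf{t}=(S,\beta)\in\mathbf{R}_e}\Bigl(\|\mathbf{t}\|\otimes\bigotimes_{s\in S}\|s\|\Bigr).
\]
An empty $\otimes$ equals $1$ and an empty $\oplus$ equals $0$. The compact set of all models is denoted by $\Mod(\mathcal{F})$.
\end{defn}

This is the continuous fuzzy operator-based equational semantics of \cite[Section~4.3]{tang}, shown there to equal the normal encoded semantics. We have only substituted the fixed values of $\bot$, $\top$ and the default interactions.

The \emph{adjacent complete labellings} are the G{\"o}del models with values in $\{0,\half,1\}$. The \emph{ternarisation} of an assignment replaces each undecided value by $\half$. The ternarisation of a G{\"o}del or Product model is adjacent complete \cite[Section~4.4]{tang}.

We call $\mathcal{F}$ \emph{attack-free} if $\mathbf{R}_a=\varnothing$. We call it \emph{pure} if, in addition, sources and targets involve only arguments, every argument is the target of a support, and $\mathbf{P}=\mathbf{R}_e$. A pure framework has no prima-facie argument, so the extension-based semantics of \cite{tang} rejects all its arguments. Its \emph{agnostic labelling} gives $\half$ to all arguments and $1$ to all supports, and is always adjacent complete.

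\subsection{Tools from Real Geometry and Complexity}

The following results are needed only in Section~4. A set is \emph{semialgebraic over $\mathbb{Q}$} if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. A \emph{rational polyhedron} is a finite union of polytopes with rational vertices.
\begin{enumerate}
\item[(R1)] Projections of sets semialgebraic over $\mathbb{Q}$ are semialgebraic over $\mathbb{Q}$. A closed set of this kind is a finite union of sets $\{f_1\ge0,\dots,f_r\ge0\}$, where the polynomials have real algebraic coefficients. These are the Tarski--Seidenberg theorem and the finiteness theorem \cite[Theorem~2.7.2]{bcr}, the latter applied over the real algebraic numbers and transferred to $\mathbb{R}$.
\item[(R2)] Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|^\nu\le C|f|$ for some integer $\nu\ge1$ and some $C$. This is the {\L}ojasiewicz inequality \cite[Corollary~2.6.7]{bcr}.
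\item[(R3)] Under the {\L}ukasiewicz t-norm, every rational polyhedron in $[0,1]^n$ is the set on which some expression in $\otimes,\oplus,N$ equals $1$ \cite{mundici}.
\item[(R4)] The class $\exists\mathbb{R}$ consists of the problems reducible in polynomial time to the existential theory of the reals. Real solvability of systems of quadratic equations with integer coefficients is $\exists\mathbb{R}$-complete \cite{schaefer}. So is solvability in $[\half,2]$ of systems of equations of the forms $x=1$, $x+y=z$ and $xy=1$ \cite{aam}.
\end{enumerate}

\section{Attack-Free EHSAFs under General Fuzzy Semantics}

\subsection{Support Systems and Realisable Sets}

\begin{defn}[Realisable and Approximable Sets]
A set $S\subseteq[0,1]^n$ is \emph{realisable} if there are an attack-free EHSAF $\mathcal{F}$ and elements $a_1,\dots,a_n$ of it such that
\[
S=\{(\|a_1\|,\dots,\|a_n\|)\mid \|\cdot\|\in\Mod(\mathcal{F})\}.
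\]
A non-empty compact set is \emph{approximable} if it is a limit of realisable sets in Hausdorff distance.
\end{defn}

It is convenient to write attack-free frameworks as equations. A \emph{term} is built from variables by $\otimes$ and $\oplus$ alone. Every term is continuous and non-decreasing, and maps $\zero$ to $0$ and $\one$ to $1$. A \emph{term map} is a tuple of terms.

\begin{defn}[Support System]
A \emph{support system} has finitely many variables and, for each variable $v$, exactly one equation $v=\tau_v$, where $\tau_v$ is a term or one of the constants $0,1$. It is \emph{pure} if no constant occurs. Solutions take values in $[0,1]$. A variable with the equation $v=v$ is called \emph{self-supporting}.
\end{defn}

\begin{lem}[Systems and Frameworks]\label{lem:sys}
The realisable sets are exactly the coordinate projections of solution sets of support systems. A pure system can be converted in polynomial time into a pure EHSAF of linear size, whose models are the solutions extended by the values of all subterms and by the value $1$ on supports.
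\end{lem}

\begin{proof}
Without attacks, the equations \eqref{eq:model} form a support system. Conversely, given a system, introduce a new variable for each occurrence of a proper subterm. Every equation then has one of the forms $v=u$, $v=u\otimes u'$, $v=u\oplus u'$, $v=0$ or $v=1$, with $u\ne u'$. Take the variables as arguments. In these five cases, respectively, give $v$ the support $(\{u\},v)$, the support $(\{u,u'\},v)$, the two supports $(\{u\},v)$ and $(\{u'\},v)$, no support, or prima-facie status. Make all supports prima-facie. Then \eqref{eq:model} gives the value $1$ to every support and reproduces the system on the arguments.
\end{proof}

\begin{lem}[Reduction to Pure Systems]\label{lem:pure}
A support system has a least solution $\underline{x}$ and a greatest solution $\overline{x}$. Both are Boolean and computable in polynomial time. The restrictions of its solutions to $W=\{v\mid \underline{x}_v<\overline{x}_v\}$ are exactly the solutions of a pure system.
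\end{lem}

\begin{proof}
The right-hand sides define a monotone map $f$ that preserves Boolean vectors. Its iterates from $\zero$ and from $\one$ stabilise after linearly many steps, at $\underline{x}$ and $\overline{x}$.

Variables outside $W$ have the same Boolean value in all solutions. Substitute these values into the equations for $W$ and simplify. Each right-hand side becomes a term or a constant. It cannot become a constant, since it is $0$ at $\underline{x}$ and $1$ at $\overline{x}$. Conversely, extend a solution of the new system by the fixed values. The resulting vector $x$ satisfies $\underline{x}\le x\le\overline{x}$, hence $\underline{x}\le f(x)\le\overline{x}$. So the equations outside $W$ hold as well.
\end{proof}

Thus a realisable set consists of some constant Boolean coordinates together with a set that contains $\zero$ and $\one$ and is realised by a pure system. Constant Boolean coordinates can always be added. We therefore lose nothing by studying sets that contain $\zero$ and $\one$.

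We shall form unions with the term map
\[
J(s,t,x,y)_i=(s\otimes x_i)\oplus(t\otimes y_i)\oplus(s\otimes t)\qquad(x,y\in[0,1]^n).
\]
For $(s,t)=(0,0),(1,0),(0,1),(1,1)$ it returns $\zero$, $x$, $y$, $\one$, respectively.

\begin{exmp}[Mutual Attack]\label{ex:mutual}
Let $a$ and $b$ attack each other, with all elements prima-facie. The models satisfy exactly the constraint $\|a\|+\|b\|=1$. A realisable set containing $(1,0)$ and $(0,1)$ also contains $\zero$ and $\one$, by Lemma~\ref{lem:pure}. So the best that supports can hope to reproduce is
\[
D=\{(x,1-x)\mid x\in[0,1]\}\cup\{\zero,\one\}.
\]
\end{exmp}

\subsection{Two Obstructions}

\begin{lem}[Forced Solutions]\label{lem:obs}
Let $x$ be a solution of a pure system.
\begin{enumerate}
\item If $e\in(0,\half]$ is idempotent, then there is a solution $y$ with
\[
\min\{x_v,e\}\le y_v\le\min\{x_v,1-e\}\quad\text{for every variable }v.
\]
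\item If $\alpha$ is a symmetry, then $\alpha(x)$ is a solution. If $\otimes$ is strict and $\alpha$ is not the identity, then $\alpha(\half)\neq\half$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Write $\wedge$ for minimum. For $\circ\in\{\otimes,\oplus\}$ we have
\[
(a\wedge e)\circ(b\wedge e)\ge(a\circ b)\wedge e.
\]
This is trivial if $a,b\le e$. If, say, $b\ge e$, then the left side equals $a\wedge e$ for $\otimes$ and is at least $e$ for $\oplus$. By induction, $\tau(x\wedge e)\ge\tau(x)\wedge e$ for every term $\tau$. The interval $[0,1-e]$ is closed under both operations, so monotonicity also gives $\tau(x\wedge(1-e))\le\tau(x)\wedge(1-e)$. The right-hand sides of the system therefore map the box between $x\wedge e$ and $x\wedge(1-e)$ into itself. This box is non-empty because $e\le1-e$, and the Knaster--Tarski theorem gives a solution in it.

(2) A symmetry commutes with all terms. If $\otimes$ is strict, then $\varphi\alpha\varphi^{-1}$ is additive and increasing on $[0,\infty)$. Hence $\varphi\circ\alpha=\lambda\varphi$ for a constant $\lambda$, and $\alpha(\half)=\half$ forces $\lambda=1$.
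\end{proof}

\subsection{Isolating a Truth Value}

To show that there are no other obstructions, we first reduce the problem to cycles with one variable.

\begin{defn}[Isolable Values and Thresholds]
Let $c\in(0,1)$, and let $\langle c\rangle$ be the set of values at $c$ of all unary terms.
\begin{itemize}
\item The value $c$ is \emph{isolable} if for every $\delta>0$ some unary term has a fixed point within $\delta$ of $c$ and has all its fixed points within $\delta$ of $\{0,c,1\}$.
\item The value $c$ is a \emph{threshold} if, whenever $r<c<r'$ and $\delta>0$, some unary term $\sigma$ satisfies $\sigma(r)<\delta$ and $\sigma(r')>1-\delta$.
\end{itemize}
\end{defn}

Every threshold is isolable. Indeed, let $2\delta<\min\{c,1-c\}$, and choose $\sigma$ for $r=c-\delta$ and $r'=c+\delta$. A fixed point of $\sigma$ below $r$ is less than $\delta$, and one above $r'$ exceeds $1-\delta$. Since $\sigma(r)<r$ and $\sigma(r')>r'$, there is also a fixed point between $r$ and $r'$.

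Thresholds can be pulled back. If a unary term $\tau$ is strictly increasing near $c\in(0,1)$ and $\tau(c)$ is a threshold, then composing with $\tau$ shows that $c$ is a threshold.

\begin{lem}[From Values to Compact Sets]\label{lem:dense}
Suppose that
\begin{equation}\label{eq:K}
\text{for every $\eta>0$ there is an isolable $c$ with $\langle c\rangle$ $\eta$-dense in $[0,1]$.}
\end{equation}
Then every compact subset of $[0,1]^n$ containing $\zero$ and $\one$ is approximable.
\end{lem}

\begin{proof}
Fix $x\in[0,1]^n$ and $\eta>0$. Take $c$ as in \eqref{eq:K} and unary terms $\tau_i$ with $|\tau_i(c)-x_i|\le\eta$. Choose $\delta$ so that each $\tau_i$ varies by at most $\eta$ on intervals of length $\delta$, and let $\sigma$ isolate $c$ to within $\delta$. The system $t=\sigma(t)$, $v_i=\tau_i(t)$ realises on $(v_1,\dots,v_n)$ a set within $2\eta$ of $\{\zero,x,\one\}$. So every set $\{\zero,x,\one\}$ is approximable. This includes $\{0,1\}\subseteq[0,1]$.

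Realisable sets are closed under Cartesian products and under images by term maps. By uniform continuity, so are approximable sets. If $S'$ and $S''$ contain $\zero$ and $\one$, then
\[
S'\cup S''=J(\{0,1\}^2\times S'\times S'').
\]
Hence all finite sets containing $\zero$ and $\one$ are approximable. Every compact set containing $\zero$ and $\one$ is a Hausdorff limit of these.
\end{proof}

\begin{lem}[Non-Strict t-Norms]\label{lem:nonstrict}
If $\otimes$ is not strict and has no idempotent in $(0,\half]$, then \eqref{eq:K} holds.
\end{lem}

\begin{proof}
The idempotents form a closed set, so there is a least positive idempotent $e$, and $e>\half$. Take $\varphi$ as in \eqref{eq:gen}. Then $x^{\otimes k}\to0$ for $x<e$, and dually $y^{\oplus k}\to1$ for $y>1-e$. Moreover, each $b\in(0,e)$ has a \emph{$k$-th root} $c\in[b,e)$, given by $\varphi(c)=\varphi(b)/k$. It satisfies $c^{\otimes k}=b$, and $t\mapsto t^{\otimes k}$ is strictly increasing near $c$. We first find a threshold $a\in(0,e)$.

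\medskip\noindent\textbf{Case 1: $e=1$.} Then $\varphi(0)<\infty$. Define $a$ by $\varphi(a)=\varphi(0)/2$. For $r<a<r'$ we have $r\otimes r=0<r'\otimes r'$. The terms $(t\otimes t)^{\oplus m}$ show that $a$ is a threshold.

\medskip\noindent\textbf{Case 2: $e<1$.} Let $r<e<r'$ and $\delta>0$. Since $e>1-e$, some $m$ satisfies $e^{\oplus m}>1-\delta$. The term $(t^{\otimes k})^{\oplus m}$ exceeds $1-\delta$ at $r'$ for every $k$, and is less than $\delta$ at $r$ for large $k$. So $e$ is a threshold. Let $1-a$ be the second root of $1-e$. Then $a\in(1-e,e)$ and $a\oplus a=e$, and $t\mapsto t\oplus t$ is strictly increasing near $a$. Hence $a$ is a threshold.

\medskip
In both cases the $k$-th roots $c_k$ of $a$ are thresholds, and $c_k\to e$. The powers $c_k^{\otimes j}$, $j\ge1$, start at $c_k$ and decrease to $0$. Their consecutive differences are
\[
(c_k^{\otimes j}\otimes e)-(c_k^{\otimes j}\otimes c_k),
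\]
which tend to $0$ uniformly in $j$ as $k\to\infty$. So $\langle c_k\rangle$ becomes arbitrarily dense in $[0,e]$. As $1-e<e$, for large $k$ it contains a point $y>1-e$ as close to $1-e$ as we wish. By the dual argument, the values $y^{\oplus j}$ become arbitrarily dense in $[1-e,1]$. These two intervals cover $[0,1]$.
\end{proof}

For strict t-norms we follow a pair of values as terms drive it towards $0$. On a logarithmic scale, the gap between the two values can be made arbitrarily large, or arbitrarily small, or neither. We show that the last case produces a symmetry.

\begin{lem}[Strict t-Norms]\label{lem:strict}
If $\otimes$ is strict and rigid, then \eqref{eq:K} holds.
\end{lem}

\begin{proof}
Terms map $(0,1)$ into itself. For $c\in(0,1)$, the set $\langle c\rangle$ contains the values $c^{\oplus m}<1$, which tend to $1$, and all their $\otimes$-powers. As in the previous proof, it is therefore dense. It suffices to find one isolable value.

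Define increasing homeomorphisms $u,v:(0,1)\to\mathbb{R}$ by $u(t)=\log\varphi(1-t)$ and $v(t)=-\log\varphi(t)$. Then
\begin{equation}\label{eq:uv}
u(t^{\oplus m})=u(t)+\log m,\qquad v(t^{\otimes k})=v(t)-\log k.
\end{equation}
Fix $\delta\in(0,\frac14)$. Let $R$ be the closure in $(0,1)^2$ of the set of pairs $(\sigma(\delta),\sigma(1-\delta))$, where $\sigma$ ranges over unary terms. Applying a unary term to both coordinates maps $R$ into itself. Let $\Lambda\subseteq[0,\infty]$ consist of all limits of $u(q_j)-u(p_j)$ along sequences $(p_j,q_j)\in R$ with $q_j\to0$. Such sequences exist, by taking $\otimes$-powers. The set $\Lambda$ is a nested intersection of non-empty compact sets, so it is non-empty and compact. Put $a=\min\Lambda$ and $b=\max\Lambda$.

If $q_j\to0$, there are integers $m_j$ with $q_j^{\oplus m_j}\to\half$: by \eqref{eq:uv}, take $m_j=\lceil\exp(u(\half)-u(q_j))\rceil$. Applying $t\mapsto t^{\oplus m_j}$ to a pair does not change the difference of its $u$-values. We distinguish three cases.

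\medskip\noindent\textbf{Case 1: $b=\infty$.} By the last observation, $(0,\half)$ is a limit of points of $R$. So there are terms $\sigma_j$ with $\sigma_j(\delta)\to0$ and $\sigma_j(1-\delta)\to\half$. Let
\[
\theta=\sup\{r\mid\sigma_j(r)\to0\}\in[\delta,1-\delta].
\]
If $r<\theta<r'$, then $\sigma_j(r)\to0$, while for some $\gamma>0$ we have $\sigma_j(r')\ge\gamma$ for infinitely many $j$. Choose $m$ with $\gamma^{\oplus m}$ close to $1$, and then one of these $j$ so large that $\sigma_j(r)^{\oplus m}$ is close to $0$. This shows that $\theta$ is a threshold.

\medskip\noindent\textbf{Case 2: $a=0$.} The same observation gives $(\half,\half)\in R$. So some term maps $[\delta,1-\delta]$ into its subinterval $[\half-\delta,\half+\delta]$. That term has a fixed point within $\delta$ of $\half$, and all its fixed points are within $\delta$ of $\{0,\half,1\}$.

\medskip\noindent\textbf{Case 3: $0<a\le b<\infty$.} We show that this contradicts rigidity. Put
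\[
F=v\circ u^{-1},\qquad G=F^{-1},\qquad \rho=\limsup_{y\to-\infty}G(y)/y.
\]
Let $d\in\Lambda$ and $x\in\mathbb{R}$. Take a sequence $(p_j,q_j)$ witnessing $d$, and apply $t\mapsto t^{\oplus m_j}$ with $m_j=\lceil\exp(x-u(p_j))\rceil$. In the limit, the pair with $u$-values $(x,x+d)$ lies in $R$.

Put $g=F(x+d)-F(x)>0$ and $y_k=F(x)-\log k$. The $k$-th $\otimes$-power of this pair lies in $R$ and has $v$-values $(y_k,y_k+g)$. Hence all limit points of $G(y_k+g)-G(y_k)$ lie in $\Lambda\subseteq[a,b]$.

Fix $0<\eta<\min\{a,g\}$. We have $y_k\to-\infty$ and $y_k-y_{k+1}\to0$. So for all sufficiently negative $y$, the interval $[y,y+g-\eta]$ lies inside some $[y_k,y_k+g]$, and $[y,y+g+\eta]$ contains some $[y_k,y_k+g]$, with $k$ large in both cases. Since $G$ is increasing, such $y$ satisfy
\[
G(y+g-\eta)-G(y)\le b+\eta,\qquad G(y+g+\eta)-G(y)\ge a-\eta.
\]
Summing along arithmetic progressions gives
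\[
\frac{a-\eta}{g+\eta}\le\rho\le\frac{b+\eta}{g-\eta}.
\]
Thus $0<\rho<\infty$, and letting $\eta\to0$ yields
\[
a\le\rho\,\bigl(F(x+d)-F(x)\bigr)\le b\qquad(x\in\mathbb{R},\ d\in\Lambda).
\]
Use the upper bound with $d=b$ and the lower bound with $d=a$. The continuous function $H(x)=\rho F(x)-x$ then satisfies
\[
H(x+b)\le H(x)\le H(x+a)\qquad(x\in\mathbb{R}).
\]
Choose positive integers $k_j,l_j$ with $k_jb-l_ja\to0$. Then
\[
H(x)\ge H(x+b)\ge H(x+k_jb)\ge H(x+k_jb-l_ja)\longrightarrow H(x).
\]
Hence $F(x+b)=F(x)+b/\rho$ for all $x$. Define $\alpha(t)=u^{-1}(u(t)+b)$ on $(0,1)$, and let $\alpha$ fix $0$ and $1$. It multiplies $\varphi(1-t)$ by $\exp(b)$ and $\varphi(t)$ by $\exp(-b/\rho)$. So it preserves both $\oplus$ and $\otimes$, and it is not the identity. This is the required contradiction.

\medskip
If Case 1 occurs for some $\delta$, there is a threshold. Otherwise Case 2 occurs for every $\delta$, and $\half$ is isolable.
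\end{proof}

\subsection{Classification of Continuous t-Norms}\label{sec:class}

\begin{thm}[When Supports Approximate Attacks]\label{thm:class}
For a continuous t-norm $\otimes$ with the standard negation, the following are equivalent:
\begin{enumerate}
\item[(a)] the set $D$ of Example~\ref{ex:mutual} is approximable;
\item[(b)] $\Mod(\mathcal{F})\cup\{\zero,\one\}$ is approximable for every EHSAF $\mathcal{F}$;
\item[(c)] for every $n$, every compact subset of $[0,1]^n$ containing $\zero$ and $\one$ is approximable;
\item[(d)] $\otimes$ has no idempotent in $(0,\half]$ and is rigid;
\item[(e)] $\otimes$ has no idempotent in $(0,\half]$, and is rigid or not strict.
\end{enumerate}
\end{thm}

\begin{proof}
The implications (c)$\Rightarrow$(b) and (d)$\Rightarrow$(e) are immediate, and (b)$\Rightarrow$(a) follows by projection. Lemmas~\ref{lem:dense}--\ref{lem:strict} give (e)$\Rightarrow$(c).

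For the remaining implications, consider a realisable set at distance less than $1$ from a set containing $\zero$ and $\one$. By Lemma~\ref{lem:pure}, it contains $\zero$ and $\one$ itself and is realised by a pure system. By Lemma~\ref{lem:obs}(2) and uniform continuity, every symmetry therefore maps each approximable set containing $\zero$ and $\one$ into itself.

(a)$\Rightarrow$(e). Suppose that $e\in(0,\half]$ is idempotent, and let $S$ be a realisable set within $\varepsilon<e/3$ of $D$. It contains a point within $\varepsilon$ of $(1,0)$. By Lemma~\ref{lem:obs}(1), it also contains a point $y$ with $e\le y_1\le1-e$ and $y_2\le\varepsilon$. The distances from $y$ to $\zero$, to $\one$ and to the line $x_1+x_2=1$ are at least $e$, $1-\varepsilon$ and $(e-\varepsilon)/2$. All three exceed $\varepsilon$, a contradiction.

Next, a symmetry $\alpha$ maps $(\half,\half)$ into $D$, so $\alpha(\half)=\half$. If $\otimes$ is strict, then $\alpha$ is the identity by Lemma~\ref{lem:obs}(2).

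(c)$\Rightarrow$(d). We already know that (c) implies (e). Moreover, a symmetry maps each set $\{0,x,1\}$ into itself, so it fixes every $x$.
\end{proof}

\begin{exmp}
The {\L}ukasiewicz t-norm satisfies (e), and the G{\"o}del t-norm does not. The Product t-norm is rigid: a symmetry has the form $\alpha(x)=x^\lambda=1-(1-x)^\mu$, and the behaviour at $0$ forces $\lambda=1$.

The Hamacher product is strict, with $\varphi(x)=(1-x)/x$, so as a t-norm it is isomorphic to the Product. Nevertheless, it fails (e). Since $\varphi(1-x)=1/\varphi(x)$, doubling the odds $x/(1-x)$ is a symmetry.
\end{exmp}

\begin{rmk}
Let $\alpha$ be a non-trivial symmetry of a strict t-norm. Then $\otimes$ and $\oplus$ are also dual with respect to the negation $\alpha N\alpha^{-1}\ne N$. Supports use only $\otimes$ and $\oplus$, so they cannot tell which negation the attacks use. Theorem~\ref{thm:class} shows that this ambiguity is the only obstruction to approximation among strict t-norms.
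\end{rmk}

\section{Key Instances: Exact Expressiveness and Complexity}

\subsection{Linear-Size Elimination of Attacks}\label{sec:elim}

In this subsection $\otimes$ is the Product or the {\L}ukasiewicz t-norm. A \emph{block} is a pure system with additional \emph{input} variables, which have no equation of their own. Each use of a block has its own internal variables. Inputs may be identified with any variables of the surrounding system, including the output of the block itself.

\begin{lem}[Switch]\label{lem:switch}
There is a block $g=\Sw(p,q)$, with inputs $p,q$ and output $g$, with the following properties. If $p+q=1$, then every value of $g$ occurs in a solution. If $p+q\ne1$, then $g$ is Boolean in every solution. In the {\L}ukasiewicz case, moreover, $g=0$ if $p+q<1$ and $g=1$ if $p+q>1$.
\end{lem}

\begin{proof}
For {\L}ukasiewicz, use the equation
\[
g=((p\oplus q)\otimes g)\oplus(p\otimes q).
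\]
Considering $p+q\le1$ and $p+q\ge1$ separately shows that the right-hand side is $g+p+q-1$ truncated to $[0,1]$. All claims follow.

For Product, use
\[
w=g\oplus(p\otimes w),\qquad g=w\otimes(q\oplus g).
\]
These equations say that
\begin{equation}\label{eq:sw}
w\,\bigl(g+(1-p)(1-g)\bigr)=g=w\,\bigl(g+q(1-g)\bigr).
\end{equation}
They always have the solutions $g=w=0$ and $g=w=1$. For $0<g<1$ they hold exactly when $q=1-p$ and $w=g/(g+q(1-g))$, and this value of $w$ lies in $(0,1]$.
\end{proof}

\begin{exmp}
Consider the system $a=a$, $b=\Sw(a,b)$. The solutions in which $b$ is undecided give exactly the pairs with $b=1-a$ and $0<a<1$. On these solutions a support cycle behaves as an attack.
\end{exmp}

A switch can always escape its condition by becoming Boolean. The main step is to combine many conditions so that no part of the construction can escape unnoticed.

\begin{lem}[Conjunction]\label{lem:conj}
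For $m\ge1$ there is a block of size $O(m)$, with inputs $p_1,q_1,\dots,p_m,q_m$ and outputs $P,Q$, that has a solution with $P+Q=1$ if and only if $p_j+q_j=1$ for all $j$.
\end{lem}

\begin{proof}
\textbf{{\L}ukasiewicz.} Use
\[
s=s\oplus s\oplus\bigoplus_j(p_j\otimes q_j),\quad t=t\otimes t\otimes\bigotimes_j(p_j\oplus q_j),\quad P=s,\quad Q=s\oplus t.
\]
Both $s$ and $t$ are Boolean in every solution. The value $s=0$ is possible exactly when all $p_j+q_j\le1$, and $t=1$ is possible exactly when all $p_j+q_j\ge1$. Finally, $P+Q=1$ holds exactly when $(s,t)=(0,1)$.

\medskip\noindent\textbf{Product.} Let $z=a*b$ denote the block
\begin{equation}\label{eq:bayes}
w=a\oplus(b\otimes w),\qquad z=w\otimes(b\oplus z).
\end{equation}
For $0<a<1$ and any $b\in[0,1]$, solving these linear equations in turn gives the unique solution
\begin{equation}\label{eq:bayesval}
w=\frac{a}{a+(1-a)(1-b)},\qquad z=\frac{ab}{ab+(1-a)(1-b)}.
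\end{equation}
For such $a$ we therefore have $a*0=0$ and $a*1=1$. The value $a*b$ is undecided when $b$ is, and it equals $\half$ exactly when $a+b=1$.

We also use the pair of terms
\[
Z_f(p,q)=\bigl(f\otimes(f\oplus p),\ f\oplus(f\otimes q)\bigr).
\]
It equals $(0,0)$ for $f=0$, $(1,1)$ for $f=1$, and $(\frac{1+p}{4},\frac{2+q}{4})$ for $f=\half$. Hence, for $f\in\{0,\half,1\}$,
\begin{equation}\label{eq:Z}
\text{the entries of $Z_f(p,q)$ sum to $1$}\iff f=\half\text{ and }p+q=1.
\end{equation}

The required block consists of the following equations, for $j=1,\dots,m$:
\begin{gather*}
h=\Sw(h,h),\qquad (p_j',q_j')=Z_h(p_j,q_j),\\
d_j=p_j'*q_j',\qquad \bar d_j=\Sw(d_j,\bar d_j),\qquad f_j=d_j*\bar d_j,\\
P_0=\bigotimes_j(d_j\otimes\bar d_j),\qquad Q_0=h^{\oplus 2m},\\
(P_j,Q_j)=Z_{f_j}(P_{j-1},Q_{j-1}),\qquad (P,Q)=Z_h(P_m,Q_m).
\end{gather*}
If all $p_j+q_j=1$, then setting $h=d_j=\bar d_j=f_j=\half$ gives a solution with $P+Q=1$.

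Conversely, take a solution with $P+Q=1$. By Lemma~\ref{lem:switch}, $h\in\{0,\half,1\}$. By \eqref{eq:Z}, $h=\half$ and $P_m+Q_m=1$. Hence $p'_j$, $q'_j$ and $d_j$ are undecided. By Lemma~\ref{lem:switch}, $\bar d_j$ is $0$, $1-d_j$ or $1$, and $f_j$ is accordingly $0$, $\half$ or $1$. Applying \eqref{eq:Z} for $j=m,\dots,1$ shows that every $f_j$ equals $\half$ and that $P_0+Q_0=1$. So $\bar d_j=1-d_j$, and
\[
\prod_{j=1}^m d_j(1-d_j)=1-Q_0=4^{-m}.
\]
Each factor is at most $\frac14$, with equality only at $d_j=\half$. Thus $p'_j+q'_j=1$ for all $j$, and \eqref{eq:Z} gives $p_j+q_j=1$.
\end{proof}

A \emph{description} of $S\subseteq[0,1]^n$ is a finite set $E(x,y)$ of arbitrary equations between expressions in $\otimes,\oplus,N,0,1$, such that
\[
S=\{x\mid E(x,y)\text{ holds for some }y\in[0,1]^k\}.
\]

\begin{lem}[Checker]\label{lem:check}
From a description of $S$ one can compute in polynomial time a block of linear size, with inputs $x$ and outputs $P,Q$, that has a solution with $P+Q=1$ if and only if $x\in S$.
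\end{lem}

\begin{proof}
We rewrite the description as a list of conditions $\sigma+\tau=1$ between terms, using further auxiliary variables. The conditions $h'+h'=1$ and $h'+(h'\oplus o)=1$ express $o=0$. Replace the constant $0$ by $o$ and the constant $1$ by $N(o)$. Working outwards, replace each $N(\tau)$ by a new variable $y$, with the condition $\tau+y=1$. Finally, replace each equation $\sigma=\tau$ by $\sigma+y=1$ and $\tau+y=1$ for a new $y$. Make all auxiliary variables self-supporting, and feed the terms of the conditions into the block of Lemma~\ref{lem:conj}.
\end{proof}

\begin{thm}[Elimination of Attacks]\label{thm:elim}
Let $\otimes$ be the Product or the {\L}ukasiewicz t-norm. From a description of a set $S\subseteq[0,1]^n$ one can compute in polynomial time a pure EHSAF $\mathcal{F}^+$ of linear size, with arguments $x_1,\dots,x_n,g$, such that
\[
S=\{(\|x_1\|,\dots,\|x_n\|)\mid \|\cdot\|\in\Mod(\mathcal{F}^+),\ 0<\|g\|<1\}.
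\]
In particular, this applies to $S=\Mod(\mathcal{F})$ for any EHSAF $\mathcal{F}$, with $\mathcal{F}^+$ of size linear in that of $\mathcal{F}$.
\end{thm}

\begin{proof}
Make the variables $x_i$ self-supporting, attach the checker of Lemma~\ref{lem:check}, and add $g=\Sw(P,Q)$. By Lemma~\ref{lem:switch}, a vector $x$ extends to a solution with undecided $g$ exactly when the checker has a solution with $P+Q=1$, that is, when $x\in S$. Now apply Lemma~\ref{lem:sys}. For the last claim, the equations \eqref{eq:model} are a description of $\Mod(\mathcal{F})$ of linear size.
\end{proof}

\begin{rmk}
For a t-norm that fails the conditions of Theorem~\ref{thm:class}, the mutual attack has no such $\mathcal{F}^+$ of any size. If $e\in(0,\half]$ is idempotent, Lemma~\ref{lem:obs}(1) turns a model with $(a,b)=(1,0)$ into one with $a\le1-e$ and $b=0$. If $\otimes$ is strict and not rigid, Lemma~\ref{lem:obs}(2) turns a model with $a=b=\half$ into one with $a=b\ne\half$. In both cases an undecided guard remains undecided.
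\end{rmk}

\subsection{Characterisation of the Realisable Sets}\label{sec:sig}

We now remove the guard, so that every model counts. Together with Lemma~\ref{lem:pure}, the next three theorems describe all realisable sets in the three logics.

\subsubsection{G{\"o}del Semantics}

\begin{thm}[G{\"o}del Realisability]\label{thm:G}
Under the G{\"o}del t-norm, a set $S\subseteq[0,1]^n$ containing $\zero$ and $\one$ is realisable if and only if $\gamma(S)\subseteq S$ for every non-decreasing $\gamma:[0,1]\to[0,1]$.
\end{thm}

\begin{proof}
Each such $\gamma$ commutes with $\min$ and $\max$, so it preserves the solutions of a pure system. This proves necessity.

Conversely, $S$ is the union of the sets
\[
O(x)=\{\gamma(x)\mid\gamma\text{ non-decreasing}\}=\{y\mid y_i\le y_j\text{ whenever }x_i\le x_j\}
\]
for $x\in S$, and only finitely many of them are distinct. The set $O(x)$ is realised by $y_i=\min\{b_j\mid x_j\ge x_i\}$, with self-supporting $b_1,\dots,b_n$.

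It remains to form unions. If $s\ge t$, then $J(s,t,x,y)_i=\max\{t,\min\{s,x_i\}\}$, so $J(s,t,x,y)\in O(x)$. If $s\le t$, it lies in $O(y)$. Hence $J([0,1]^2\times S'\times S'')=S'\cup S''$ whenever $S'$ and $S''$ are non-empty and closed under all $\gamma$. With self-supporting $s$ and $t$, this realises the union.
\end{proof}

\subsubsection{Product Semantics}

Under the Product t-norm, a failed check makes switches Boolean but does not determine their values. We therefore need a parametrisation of $S$ that sends all Boolean parameters into $S$.

\begin{lem}[Covering]\label{lem:cover}
Let $\otimes$ be the Product t-norm. Let $S\subseteq[0,1]^n$ be compact and semialgebraic, contain $\zero$ and $\one$, and be closed under $x\mapsto\lfloor x\rfloor$ and $x\mapsto\lceil x\rceil$. Then there is a term map $\tau:[0,1]^M\to[0,1]^n$ with
\[
\tau(\{0,1\}^M)\subseteq S\subseteq\tau([0,1]^M).
\]
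\end{lem}

\begin{proof}
If $\tau'$ and $\tau''$, in disjoint variables, work for $S'$ and $S''$, then $J(s,t,\tau',\tau'')$ works for $S'\cup S''$. The set $S$ is the union of its intersections with the regions $x_{\pi(1)}\ge\dots\ge x_{\pi(n)}$, for permutations $\pi$, and each intersection satisfies the hypotheses. So we may assume that $x_1\ge\dots\ge x_n$ on $S$.

The Boolean points of $S$ are then indicator vectors of initial segments. Partition $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_r$ so that these points are exactly the indicators of $I_1\cup\dots\cup I_k$ for $0\le k\le r$. For $x\in S$ put
\[
l_k(x)=\min_{i\in I_k}x_i,\qquad h_k(x)=\max_{i\in I_k}x_i.
\]
Both $\lceil x\rceil$ and $\lfloor x\rfloor$ are constant on $I_k$. Hence $l_k=0$ implies $h_k=0$, and $h_k=1$ implies $l_k=1$. By (R2), there are positive integers $\nu$ and $\kappa$ such that, on $S$ and for all $k$,
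\[
h_k^\nu\le2^\kappa l_k,\qquad (1-l_k)^\nu\le2^\kappa(1-h_k).
\]
Put $\ell=\nu+\kappa$. In variables $b_1,\dots,b_r,z_1,\dots,z_n$, define
\[
c_k=b_1\otimes\dots\otimes b_k,\qquad \tau_i=c_k^{\otimes\ell}\oplus\bigl(z_i\otimes c_k^{\oplus\ell}\bigr)\quad(i\in I_k).
\]
For Boolean parameters, $\tau_i=c_k$ on $I_k$, and $(c_k)$ is a non-increasing Boolean sequence. So the image lies in $S$.

Now let $x\in S$. We choose $c_k$ to be the median of $l_k,\half,h_k$. These medians are non-increasing in $k$, since $l_k\ge h_{k+1}$, so they arise from suitable $b_k\in[0,1]$.

We claim that $c_k^\ell\le l_k$. This is clear if $c_k=l_k$. Otherwise $c_k\le\min\{\half,h_k\}$, and so $c_k^\ell\le2^{-\kappa}h_k^\nu\le l_k$. Symmetrically, $(1-c_k)^\ell\le1-h_k$, that is, $c_k^{\oplus\ell}\ge h_k$. As $z_i$ runs from $0$ to $1$, the value of $\tau_i$ therefore moves continuously from at most $l_k$ to at least $h_k$. Some $z_i$ gives $\tau_i=x_i$.
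\end{proof}

\begin{thm}[Product Realisability]\label{thm:P}
Under the Product t-norm, a set $S\subseteq[0,1]^n$ containing $\zero$ and $\one$ is realisable if and only if it is compact, semialgebraic over $\mathbb{Q}$, and closed under $x\mapsto\lfloor x\rfloor$ and $x\mapsto\lceil x\rceil$.
\end{thm}

\begin{proof}
A realisable set is compact, and it is semialgebraic over $\mathbb{Q}$ by (R1). Both roundings commute with $\otimes$ and $\oplus$, so they preserve solutions. This proves necessity.

For sufficiency, we first find a description of $S$. Write $S$ as in (R1). Replace each algebraic coefficient by an auxiliary variable, determined by an integer polynomial equation and a closed rational interval. Replace each inequality $f\ge0$ by $f=z$, with a bounded non-negative variable $z$. Rescale the auxiliary variables to $[0,1]$. Expressing conjunctions by sums of squares and disjunctions by products, we obtain an integer polynomial $\Phi$ with
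\[
S=\{x\in[0,1]^n\mid\Phi(x,y)=0\text{ for some }y\in[0,1]^k\}.
\]
Write $\Phi=0$ as an equality between two sums of monomials with coefficient $1$, allowing repetitions. Multiply every monomial by $2^{-L}$, where $L$ is so large that all partial sums lie in $[0,1]$. The value $\half$ is described by $h=N(h)$, and multiplication is $\otimes$. For $a,b,c\in[0,1]$, addition is described by
\begin{equation}\label{eq:add}
a+b=c\iff N(a)\otimes d=b\ \text{ and }\ a\oplus d=c\ \text{ for some }d\in[0,1].
\end{equation}
Hence $S$ has a description.

Take $\tau$ from Lemma~\ref{lem:cover}. Form the system consisting of the checker for $S$, with inputs $x$ and outputs $P,Q$, and the equations
\[
x=\tau(u_1,\dots,u_M),\qquad u_j=\Sw(P,Q)\quad(1\le j\le M).
\]
Consider a solution. If $P+Q=1$, then $x\in S$ by Lemma~\ref{lem:check}. Otherwise all $u_j$ are Boolean, and $x\in S$ by Lemma~\ref{lem:cover}. Conversely, let $x\in S$. Choose $u$ with $\tau(u)=x$ and a solution of the checker with $P+Q=1$. The switches then admit the values $u_j$, so $x$ extends to a solution.
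\end{proof}

\begin{exmp}
Take a circle with rational centre and radius inside $(0,1)^2$, and add $\zero$ and $\one$. This set is realised exactly by Product supports. The set $\{\zero,(\half,1),\one\}$ is approximable by Theorem~\ref{thm:class}, but it is not realisable, because it omits $(0,1)$.
\end{exmp}

\subsubsection{{\L}ukasiewicz Semantics}

\begin{thm}[{\L}ukasiewicz Realisability]\label{thm:L}
Under the {\L}ukasiewicz t-norm, a set $S\subseteq[0,1]^n$ containing $\zero$ and $\one$ is realisable if and only if it is a rational polyhedron. Moreover, for every EHSAF $\mathcal{F}$, the set $\Mod(\mathcal{F})\cup\{\zero,\one\}$ is realised by a pure EHSAF of linear size.
\end{thm}

\begin{proof}
Terms are continuous and piecewise linear with integer coefficients. So solution sets and their projections are rational polyhedra.

Now let $S'$ be any set with a description. Combine its checker with the equations $x_i=\Sw(P,Q)$. In a solution with $P+Q=1$ we have $x\in S'$, and every point of $S'$ occurs in this way. In any other solution, $x$ is $\zero$ or $\one$ by Lemma~\ref{lem:switch}. Both of these points occur, because the system is pure. So the system realises $S'\cup\{\zero,\one\}$. Rational polyhedra have descriptions by (R3), and \eqref{eq:model} is a description of $\Mod(\mathcal{F})$ of linear size.
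\end{proof}

\subsection{Complexity of the Agnostic Scenario}\label{sec:cx}

By Lemma~\ref{lem:pure}, one can decide in polynomial time whether an argument of an attack-free framework can take the value $1$, or the value $0$. The remaining possibility is harder.

\begin{thm}[Complexity of Undecidedness]\label{thm:cx}
\leavevmode
\begin{enumerate}
\item Given an attack-free EHSAF and an argument $a$, deciding whether some model has $0<\|a\|<1$ is in $\mathrm{P}$ for the G{\"o}del t-norm, $\mathrm{NP}$-complete for the {\L}ukasiewicz t-norm, and $\exists\mathbb{R}$-complete for the Product t-norm.
\item Given an EHSAF and an adjacent complete labelling, deciding whether the labelling is the ternarisation of a Product model is $\exists\mathbb{R}$-complete. This holds even for pure frameworks and their agnostic labellings.
\end{enumerate}
\end{thm}

\begin{proof}
Both Product problems lie in $\exists\mathbb{R}$, as one sees by naming all intermediate values in \eqref{eq:model}.

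(1) \emph{G{\"o}del.} The constant assignment $\half$ solves every pure system. So $a$ can be undecided exactly when it belongs to the set $W$ of Lemma~\ref{lem:pure}.

\emph{{\L}ukasiewicz.} Guess which of its two linear pieces each binary operation uses. What remains is a system of weak and strict linear inequalities, so the problem is in NP. A propositional formula $\psi$ is satisfiable exactly when the equations $x_i=x_i\otimes x_i$ and $\psi(x)=1$ have a solution. Theorem~\ref{thm:elim} turns this into the question whether $g$ can be undecided.

\emph{Product.} Take an instance of the second problem in (R4) and halve all unknowns. The constraints become $x=\half$, $x+y=z$ and $xy=\frac14$, with range $[\frac14,1]$. They have a description of linear size: use $h=N(h)$, $\frac14=h\otimes h$ and \eqref{eq:add}, and express the range by $x=\frac14\oplus d$. Now apply Theorem~\ref{thm:elim}.

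(2) Take a system of quadratic equations as in (R4). Write each unknown as the difference of two positive unknowns, move negative monomials to the other side, and add $1$ to both sides. Build the coefficients from their binary expansions and name all intermediate results. This gives an equisolvable system over $(0,\infty)$, of polynomial size, with equations $r=1$, $t=rs$ and $t=r+s$. Replace each equation $t=r+s$ by $s=ru$ and $t=r(1+u)$, with a new positive unknown $u$.

Represent each unknown as the odds $a/(1-a)$ of an undecided self-supporting variable $a$. Suppose that the inputs of the block \eqref{eq:bayes} have odds $r$ and $u$. By \eqref{eq:bayesval}, its variables $w$ and $z$ are undecided and have odds $r(1+u)$ and $ru$.

It remains to impose the equations. For undecided $p$ and $q$, \eqref{eq:sw} shows that $\Sw(p,q)$ has a solution with both its variables undecided exactly when $p+q=1$. So $\Sw(a,a)$ imposes odds $1$ on $a$. The two switches $\Sw(a,y)$ and $\Sw(a',y)$, with a new self-supporting $y$, impose $a=a'$.

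The resulting pure system has a solution in which all variables are undecided exactly when the original equations are solvable. The interval $(0,1)$ is closed under $\otimes$ and $\oplus$, so in such a solution the arguments added by Lemma~\ref{lem:sys} are undecided too. These solutions are therefore exactly the models whose ternarisation is the agnostic labelling.
\end{proof}

\section{Related Work}

\subsection{Evidential Support and Equational Semantics}

The equational approach is due to Gabbay \cite{gabbay}, and its derivation from fuzzy encodings to Tang, Wu and Zhou \cite{twz}. Support cycles have also been studied through logic programming by Alfano et al.\ \cite{alfano}. The closest work is \cite{tang}, which supplies our semantics and the example behind our question. It proves that Product models ternarise to adjacent complete labellings. For Dung frameworks, Gabbay and Rodrigues \cite{gr} show that the converse can fail. Theorem~\ref{thm:cx}(2) determines the complexity of recognising when the converse holds for an EHSAF, and shows that the full difficulty is present without attacks.

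Our characterisations also apply to the evidential frameworks with singleton sources in \cite{tang2}. In Lemma~\ref{lem:sys}, the support $(\{u,u'\},v)$ can be replaced by a support $\mathbf{t}=(\{u\},v)$ that is not prima-facie, together with a prima-facie support $(\{u'\},\mathbf{t})$. Either collective sources or higher-order targets thus suffice.

\subsection{Realisability and Universality}

Dunne et al.\ \cite{dunne} initiated the study of which sets of extensions a semantics can realise, and Linsbichler, P{\"u}hrer and Strass \cite{lps} treat three-valued interpretations. Theorems~\ref{thm:G}--\ref{thm:L} answer a question of this kind for fuzzy semantics, with auxiliary arguments and without attacks. Universality is also familiar for Nash equilibria \cite{datta}. In particular, Vigeral and Viossat \cite{vv} show that every non-empty compact semialgebraic subset of the cube is a projection of the equilibrium set of a binary game.
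\begin{itemize}
\item \emph{Connection}: their construction also tests membership and falls back to a point of the set when the test fails. Our proof of Theorem~\ref{thm:P} follows this outline.
\item \emph{Difference}: payoffs may use arbitrary constants and signs, whereas we have only two fixed monotone operations. Comparisons must be built from cycles (Lemma~\ref{lem:conj}). The fallback must also accommodate all roundings, which is the purpose of Lemma~\ref{lem:cover}.
\end{itemize}

\subsection{Monotone Systems and Fuzzy Operators}

The idea of placing arbitrary behaviour on an antichain of an ordered system goes back at least to Smale \cite{smale}. Melliti et al.\ \cite{melliti} simulate Boolean networks without negative loops by monotone networks on pairs $(x,\bar x)$, with a collapse to $\zero$ or $\one$ away from the middle layers. Our complementary pairs use the same idea. Those constructions may choose their functions freely. Here the functions are generated by one t-norm and its dual, and Theorem~\ref{thm:class} shows that the outcome depends on that t-norm.

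Our thresholds are analogues of amplification by monotone formulas, as used by Valiant \cite{valiant}. The operation computed by \eqref{eq:bayes} is the familiar multiplication of odds, an instance of Dombi's aggregative operator \cite{dombi}. Automorphisms of De Morgan systems, and the possible non-uniqueness of their negation, were studied by Gehrke, Walker and Walker \cite{gww}. We know of no earlier result relating this non-uniqueness to the fixed-point sets that the two operations can define.

\section{Conclusion}

We asked whether evidential support cycles can take over the role of attacks in the fuzzy semantics of EHSAFs. With the standard negation and auxiliary arguments, and up to approximation and the two extreme assignments, they can do so precisely when the t-norm is rigid and has no idempotent in $(0,\half]$. For the Product and {\L}ukasiewicz t-norms, one guard argument gives an exact simulation of linear size. For these two t-norms and the G{\"o}del t-norm, we characterised all realisable sets and determined the complexity of undecidedness. The tolerant reading of support cycles therefore has a computational cost. Under the Product t-norm, the agnostic scenario is $\exists\mathbb{R}$-complete to verify on frameworks in which the strict evidential semantics simply rejects every argument.

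Our exact characterisations cover three t-norms only. We do not know which of the other t-norms satisfying Theorem~\ref{thm:class} admit exact elimination. The size of the approximating frameworks, as a function of the error, also remains to be determined.

\end{document}
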